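\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\Wm}{W^{\textup{m}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A singular value test for stabilization from data with measurement errors, and the exact noise limit under white excitation}
\author{Claude}
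\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stabilization of a multivariable linear system of known order from input-output data with energy-bounded errors on inputs and outputs.
For arbitrary data, we show that if certain singular values of the data matrix exceed the error bound by an explicit margin, then one explicit switched linear controller stabilizes all consistent systems.
We then consider long experiments on a minimal plant excited by white dither, in open loop or under static feedback, with signal amplitude above twice the error level at every frequency.
For these experiments and long data windows the test is exact, apart from one critical noise level.
Either it succeeds for all admissible errors, and a linear time-invariant controller can also be computed, or some admissible error makes an unstabilizable system consistent with the data.
Over all stationary experiments, the critical ratio of peak signal spectrum to squared error bound is $4\max\{1+\mu_1^2,1+\mu_n^{-2}\}$, where $\mu_1$ and $\mu_n$ are the extreme LQG characteristic values of the plant.
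\end{abstract}

\section{Introduction}

Our aim is to determine how much measurement error an experiment on an unknown discrete-time linear time-invariant (LTI) system can bear before its record stops certifying a stabilizing controller, and to design a controller up to that limit.
The errors are deterministic and bounded, and they affect both inputs and outputs.
A controller is certified if it stabilizes every system that could have produced the record \cite{informativity}.

For input-state data, Bisoffi, Li, De Persis and Monshizadeh \cite{source} give a linear matrix inequality (LMI) equivalent to the existence of a static gain with a common quadratic Lyapunov function.
They assume that the data dominate the error bound, which holds when a signal-to-noise ratio (SNR) exceeds $4$.
This assumption makes the set of consistent systems bounded, but it does not make the LMI feasible.
It remains open which SNR guarantees success.
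It also remains open whether a failure is due to the data or to the method, which is confined to one-step transitions, static gains and one Lyapunov function.
We show that an assumption of the same kind, imposed on long windows of data, suffices for stabilization by itself, and we identify standard experiments for which no method can do with less.

\emph{Related literature.}
The approach of \cite{source} is extended to input-output data in \cite{li}.
In \cite{kaminaga} the SNR assumption is removed and LMIs are derived for more general perturbations; their necessity refers to a common quadratic Lyapunov function.
Sum-of-squares hierarchies for pointwise error bounds appear in \cite{miller}.
These works do not determine the largest tolerable error.
That question is answered in \cite{peregudin} for scalar plants with process noise and exact measurements, and both multidimensional plants and measurement errors are left open there.

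Our test is a quantitative form of the rank condition behind the fundamental lemma \cite{willems,coulson}.
The design uses dualization \cite{scherer} and innovations in an indefinite metric \cite{hassibi}.
The converse uses the required supply of \cite{dissipative} and the midpoint argument of worst-case identification \cite{tse}.
It also needs an optimal reduction of the order by one, in the tradition of \cite{glover}.
For an isometric signal generator, this reduction is due to Roorda and Weiland \cite{roorda}, and the left inverse in Lemma~\ref{lem:filters} corresponds to the controller of Glover and McFarlane \cite{gm}.
We prove both for generators that need not be isometric.

\emph{Contribution.}
Throughout, the order of the plant is known and the competing systems are all systems with that many states.
Theorem~\ref{thm:design} turns a singular value test on arbitrary finite data into a switched linear controller with an explicit decay rate.
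Theorem~\ref{thm:exact} shows that, on long windows, this test reaches the exact noise limit of every white-dither experiment on a minimal plant, provided the signal amplitude exceeds twice the error level at all frequencies.
Beyond that limit no controller can be certified in the worst case, including nonlinear and adaptive ones.
Theorem~\ref{thm:best} gives the limit over all stationary experiments in closed form.
Theorem~\ref{thm:lti} attains these limits with an LTI controller computed from the data.

\section{Preliminaries}

\subsection{Notation}

We write $|v|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm and for induced norms.
The $i$-th largest singular value of $M$ is $\sigma_i(M)$, taken as zero if $i$ exceeds a dimension of $M$.
The orthogonal projectors onto a subspace $\cV$ and its complement are $\Pi_\cV$ and $\Pi_\cV^\perp$.
For a signal $w$, the vector $w_{[a,b)}$ stacks $w(a),\dots,w(b-1)$.
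A transfer matrix is \emph{stable} if it is real rational and proper with poles in the open unit disc.
We identify it with its operator on $\ell_2(\mathbb{Z})$ and denote adjoints by $*$.

\subsection{Two matrix results}

The first is Douglas' lemma \cite{douglas}, a case of the elimination result \cite[Prop.~1]{source}.

\begin{fact}\label{fact:douglas}
If $P_2^\top P_2\preceq P_1^\top P_1$, then $P_2=UP_1$ for some $U$ with $\|U\|\le1$.
\end{fact}

The second is a dualization lemma with an explicit constant.

\begin{proposition}\label{prop:dual}
Let $H$ be a matrix and $\cV$ a subspace with $\dim\cV\le r$ and
$\|\Pi_\cV^\perp H\|\le\delta<\gamma<\sigma_r(H)$.
Then $\dim\cV=r$, the matrix $M:=HH^\top-\gamma^2I$ is invertible with exactly $r$ positive eigenvalues, and
\begin{equation}\label{eq:dual}
w^\top M^{-1}w\ \ge\ \frac{\gamma^2-\delta^2}{\gamma^2\|H\|^2}\,|w|^2\qquad\forall w\in\cV.
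\end{equation}
\end{proposition}

\begin{proof}
In orthonormal coordinates adapted to $\cV\oplus\cV^\perp$, write $H=\smat{H_1\\H_2}$ with $\|H_2\|\le\delta$.
Then $M_{22}=H_2H_2^\top-\gamma^2I\prec0$, while $M$ has at least $r$ positive eigenvalues.
Hence $\dim\cV=r$ and the Schur complement $S$ of $M_{22}$ is positive definite, which gives the inertia of $M$.
By the matrix inversion lemma,
\[
S=\gamma^2H_1(\gamma^2I-H_2^\top H_2)^{-1}H_1^\top-\gamma^2I\preceq\frac{\gamma^2\|H\|^2}{\gamma^2-\delta^2}I .
\]
The upper left block of $M^{-1}$ is $S^{-1}$, and \eqref{eq:dual} follows.
\end{proof}

\section{Problem formulation}

Fix positive integers $n,m,p$.
A \emph{system} is any quadruple $\Sigma=(A,B,C,D)$, minimal or not, in
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $x\in\real^n$, $u\in\real^m$, $y\in\real^p$.
Let $w:=(y,u)\in\real^q$ with $q:=p+m$.
The windows $w_{[0,j)}$ generated by $\Sigma$ form a subspace $\cB_j(\Sigma)$ of dimension at most
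\[
r_j:=n+mj .
\]
Equality holds exactly when the window determines $x(0)$.

The unknown plant is $\Sigma^\star=(A^\star,B^\star,C^\star,D^\star)$.
An experiment produces a matrix $W\in\real^{qL\times T}$ with columns in $\cB_L(\Sigma^\star)$.
The columns may come from several runs or be overlapping windows of one run.
For a known $\delta>0$, we are given
\begin{equation}\label{eq:data}
\Wm=W+E,\qquad EE^\top\preceq\delta^2I,
\end{equation}
and we call such an $E$ \emph{admissible}.
A system is consistent with the data if it generates the columns of $\Wm-E$ for some admissible $E$.
The consistent systems therefore form the set
\[
\cC:=\big\{\Sigma:\ \|\Pi^\perp_{\cB_L(\Sigma)}\Wm\|\le\delta\big\},
\]
which contains $\Sigma^\star$.

\begin{problem}\label{pr:design}
From $\Wm$ and $\delta$, find one causal controller that stabilizes all systems in $\cC$.
\end{problem}

\begin{problem}\label{pr:limit}
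For a given experiment, find the supremum of the $\delta$ for which, on long enough windows, Problem~\ref{pr:design} is solvable for every admissible error.
\end{problem}

In Problem~\ref{pr:limit} the experiment fixes the true signals and the errors act on their record.

\begin{remark}
For $y=x$ and $L=2$, with the last input dropped, \eqref{eq:data} is the energy bound of \cite{source} with $\Theta=\delta^2I$.
For larger $L$ it is a stronger prior.
If the data form a Hankel matrix scaled by $1/\sqrt T$, ergodic errors with spectral density uniformly below $\delta^2I$ satisfy it for each $L$ once $T$ is large.
Thus $\delta^2$ can be read as a noise floor.
Different floors on different channels are handled by scaling the channels.
\end{remark}

\section{Controller design from a singular value test}

This section addresses Problem~\ref{pr:design}.
Let $\Wm_j$ consist of the first $qj$ rows of $\Wm$.
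For an integer $1\le\ell\le L$, put
\[
s:=\min_{\ell\le j\le L}\sigma_{r_j}(\Wm_j),\qquad h:=\lfloor L/\ell\rfloor .
\]
The test is the following condition on the measured data.

\begin{assumption}\label{ass:test}
$s>\delta+\|\Wm\|/\sqrt h$.
\end{assumption}

For $y=x$, the inequality $\sigma_{r_1}(\Wm_1)>\delta$ is \cite[Assumption~1]{source}.
Assumption~\ref{ass:test} asks for its analogue at depths $\ell,\dots,L$, with a margin that shrinks as $L/\ell$ grows.
It asks nothing at depths below $\ell$.
It implies $h\ge2$ and
\[
\kappa:=\frac{\|\Wm\|}{s-\delta}\in(1,\sqrt h),\qquad \rho:=\sqrt{\frac{\kappa^2-1}{h-1}}\in(0,1).
\]

Define $M_j:=\Wm_j(\Wm_j)^\top-s\delta I$.
Deleting rows in \eqref{eq:data} shows that $\|\Pi^\perp_{\cB_j(\Sigma)}\Wm_j\|\le\delta$ for every $\Sigma\in\cC$.
By Proposition~\ref{prop:dual} with $\gamma^2=s\delta$, for $\ell\le j\le L$ the matrix $M_j$ is invertible with $r_j$ positive eigenvalues, $\dim\cB_j(\Sigma)=r_j$, and
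\begin{equation}\label{eq:positive}
\xi^\top M_j^{-1}\xi\ge\frac{s-\delta}{s\|\Wm\|^2}|\xi|^2\qquad\forall \xi\in\cB_j(\Sigma),\ \forall\Sigma\in\cC.
\end{equation}
For $\ell\le j<L$, write $M_{j+1}=\smat{M_j&b_j\\b_j^\top&c_j}$ and $S_j:=c_j-b_j^\top M_j^{-1}b_j$.
Inertia is additive over Schur complements, so $S_j$ has $m$ positive and $p$ negative eigenvalues.
Choose $K_j\in\real^{m\times p}$ with
\begin{equation}\label{eq:Kj}
\smat{I\\K_j}^\top S_j^{-1}\smat{I\\K_j}\prec0 .
\end{equation}
Such a $K_j$ is obtained from the negative eigenspace of $S_j$, perturbed slightly if it is not a graph over $y$.
The control law at clock time $j$ is
\begin{equation}\label{eq:law}
u(j)=\hat u+K_j\big(y(j)-\hat y\big),\qquad \smat{\hat y\\ \hat u}:=b_j^\top M_j^{-1}w_{[0,j)} .
\end{equation}

The controller divides time into blocks of $\ell$ samples and works in \emph{runs}.
A run begins with a completed \emph{reference block}, which is given the clock times $0,\dots,\ell-1$, and continues with \eqref{eq:law}.
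As soon as a later block has norm at most $\rho$ times that of the reference block, it becomes the reference block of a new run.
The first reference block is generated with $u=0$.
As in \cite{source}, the loop operates on error-free signals.

\begin{theorem}\label{thm:design}
Under Assumption~\ref{ass:test}, for every $\Sigma\in\cC$ the closed loop is well posed, each run lasts at most $h$ blocks, and
\begin{equation}\label{eq:decay}
|w(k)|\le\kappa\,\rho^{\lfloor k/L\rfloor}\,|w_{[0,\ell)}|\qquad\forall k\ge0 .
\end{equation}
Moreover, $|x(k)|\le c_\Sigma\,\rho^{k/L}|x(0)|$ for some constant $c_\Sigma$.
\end{theorem}

\begin{proof}
Consider one run, in its clock time.
Let $V_j:=w_{[0,j)}^\top M_j^{-1}w_{[0,j)}$ and $\varepsilon:=w(j)-b_j^\top M_j^{-1}w_{[0,j)}$.
Block inversion gives, for any signal,
\begin{equation}\label{eq:innov}
V_{j+1}=V_j+\varepsilon^\top S_j^{-1}\varepsilon .
\end{equation}
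Suppose $u=K_jDu$ for some $u\ne0$.
The window with zero past and last sample $(Du,u)$ lies in $\cB_{j+1}(\Sigma)$.
It has $V_{j+1}>0$ by \eqref{eq:positive} and $V_{j+1}\le0$ by \eqref{eq:Kj} and \eqref{eq:innov}, a contradiction.
So $I-K_jD$ is invertible and the loop is well posed.

The law \eqref{eq:law} places $\varepsilon$ in the range of $\smat{I\\K_j}$, hence $V_{j+1}\le V_j$.
The positive eigenvalues of $M_\ell$ are at least $s(s-\delta)$.
With \eqref{eq:positive}, we obtain
\[
\frac{s-\delta}{s\|\Wm\|^2}|w_{[0,j)}|^2\le V_j\le V_\ell\le\frac{|w_{[0,\ell)}|^2}{s(s-\delta)},
\]
that is,
\begin{equation}\label{eq:run}
|w_{[0,j)}|\le\kappa\,|w_{[0,\ell)}|
\end{equation}
for all $j\le L$ within the run.
If none of the blocks $2,\dots,h$ started a new run, then
\[
|w_{[0,h\ell)}|^2>\big(1+(h-1)\rho^2\big)|w_{[0,\ell)}|^2=\kappa^2|w_{[0,\ell)}|^2,
\]
contrary to \eqref{eq:run}.
Consecutive reference blocks thus start fewer than $L$ samples apart, and their norms contract by $\rho$.
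Together with \eqref{eq:run}, this proves \eqref{eq:decay}.
Finally, the first block is linear in $x(0)$, and $x(k)$ is a fixed linear function of $w_{[k,k+\ell)}$ because $\dim\cB_\ell(\Sigma)=r_\ell$.
\end{proof}

Theorem~\ref{thm:design} involves no optimization and no assumption on how the data were generated.
Its main computation is one block triangular factorization of $M_L$.
The vector $(\hat y,\hat u)$ is the regression of the next sample on the past, with the Gram matrix of the data reduced by $s\delta I$.

\section{Exact noise limit under white excitation}

We turn to Problem~\ref{pr:limit}, and assume from now on that $\Sigma^\star$ is minimal.
A \emph{white experiment} applies $u=K_0x+Rv$, where $v$ is unit white dither, $R$ is invertible and $F:=A^\star+B^\star K_0$ is Schur.
This includes a white input on a stable plant, and a dither added to any stabilizing static feedback.
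The signals obey
\begin{equation}\label{eq:gen}
x^+=Fx+Gv,\qquad w=Hx+Jv,
\end{equation}
with $(F,G)$ controllable.
We choose state coordinates in which $FF^\top+GG^\top=I$, and denote by $\cN$ the stable transfer matrix from $v$ to $w$.

Let $N_j$ be the matrix that maps $g:=(x(0),v_{[0,j)})\in\real^{r_j}$ to $w_{[0,j)}$.
Then $\Gamma_j:=N_jN_j^\top$ is the stationary covariance of a window.
We consider data with
\begin{equation}\label{eq:acc}
(1-\eta)\Gamma_L\preceq WW^\top\preceq(1+\eta)\Gamma_L .
\end{equation}
For fixed $L$ and $\eta>0$, the scaled Hankel matrix of a single run with i.i.d.\ dither almost surely satisfies \eqref{eq:acc} for all large $T$.
This follows from the ergodic theorem, because the columns of $W$ lie in the range of $\Gamma_L$.

Define
\begin{align*}
s_+&:=\inf\{|N_jg|:\ j\ge1,\ |g|=1,\ x(0)=0\},&
s_\star&:=\min\{s_+,s_-\},\\
s_-&:=\inf\{|N_jg|:\ j\ge1,\ |g|=1,\ x(j)=0\},&
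s_0&:=\min_{|z|=1}\sigma_m(\cN(z)).
\end{align*}
Thus $s_+$ and $s_-$ are the least gains over segments that start or end at rest, and $s_0$ is the least signal amplitude over frequency.

We will use the following extension of a segment.
Setting $v(-k):=G^\top(F^\top)^{k-1}x(0)$ for $k\ge1$, and $v(k):=0$ for $k\ge j$, defines a linear map $g\mapsto v\in\ell_2(\mathbb{Z})$ with
\begin{equation}\label{eq:ext}
\|v\|=|g|,\qquad (\cN v)_{[0,j)}=N_jg .
\end{equation}
In particular, $\|N_j\|\le\|\cN\|$.
The first lemma identifies $s_\star$ as the quantity that the test measures.

\begin{lemma}\label{lem:limit}
$\sigma_{r_j}(N_j)\to s_\star$ as $j\to\infty$.
\end{lemma}

\begin{proof}
A segment that starts or ends at rest can be padded with zeros on that side, so the upper limit is at most $s_\star$.

Conversely, let $|g|=1$.
Since $F$ is Schur, $\sum_{k=0}^j|x(k)|^2$ is bounded independently of $j$ and $g$.
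Hence $|x(k)|^2=O(1/j)$ for some $k\le j$.
Cut the segment at $k$.
By controllability, we can append to the first piece $n$ steps that bring $x(k)$ to rest, and prepend to the second piece $n$ steps that lead from rest to $x(k)$.
The added samples of $w$ have energy $O(1/j)$.
Therefore
\[
|w_{[0,k)}|^2+O(1/j)\ge s_-^2\big(|x(0)|^2+|v_{[0,k)}|^2\big),\qquad
|w_{[k,j)}|^2+O(1/j)\ge s_+^2|v_{[k,j)}|^2 .
\]
Adding these gives $|N_jg|^2\ge s_\star^2-O(1/j)$.
\end{proof}

The next lemma extracts two filters from one dissipation identity.
One leads to a controller and the other to a competing plant.

\begin{lemma}\label{lem:filters}
There are stable $m\times q$ transfer matrices $\cK$ and $\cM$, of norm at most one, with
\[
\cK\cN=s_+I,\qquad \|(I-\cM^*\cM)\cN\|\le s_+ .
\]
If $s_+<s_0$, then $\cM$ has a realization with a Schur state matrix and fewer than $n$ states.
\end{lemma}

\begin{proof}
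On finitely supported inputs $v$ at negative times, applied from rest, consider the quadratic form
\[
d(v):=\sum_{k<0}\big(|w(k)|^2-s_+^2|v(k)|^2\big).
\]
It is nonnegative by the definition of $s_+$, and the linear map $v\mapsto x(0)$ is onto $\real^n$.
The infimum of $d$ over the inputs reaching $x$ is therefore a quadratic form $x^\top Px$ with $P\succeq0$.

Splitting off the last step shows that the quadratic form
\[
\phi(x,v):=x^\top Px+|w|^2-s_+^2|v|^2-(x^+)^\top Px^+
\]
is nonnegative and has infimum zero on each affine set $\{(x,v):Fx+Gv=\xi\}$.
A nonnegative quadratic form attains its infimum on such a set.
So the kernel of $\phi$ is mapped onto $\real^n$ by $[F\ \,G]$, and $\phi$ has rank at most $m$.
Write $\phi=|\nu|^2$ with $\nu\in\real^m$ linear in $(x,v)$, and $P=Y^\top Y$ with $Y$ of full row rank.
Then
\begin{equation}\label{eq:diss}
|Yx|^2+|w|^2=|Yx^+|^2+s_+^2|v|^2+|\nu|^2\qquad\forall (x,v).
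\end{equation}
By Fact~\ref{fact:douglas}, there is a matrix $U$ with $\|U\|\le1$ such that
\[
\begin{bmatrix}Yx^+\\ s_+v\\ \nu\end{bmatrix}
=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\\U_{31}&U_{32}\end{bmatrix}
\begin{bmatrix}Yx\\ w\end{bmatrix}\qquad\forall(x,v).
\]

The block $U_{11}$ is Schur.
Indeed, suppose $a^*U_{11}=\lambda a^*$ with $a\ne0$ and $|\lambda|=1$.
Then $\|U\|\le1$ forces $a^*U_{12}=0$, so $a^*Yx^+=\lambda a^*Yx$ for all $(x,v)$.
This contradicts controllability.

Hence $U$ realizes a stable system $\smat{\cK\\ \cM}$ of norm at most one, with input $w$.
For $w=\cN v$, its state is $Yx$ and its outputs are $s_+v$ and $\nu$.
Thus $\cK\cN=s_+I$.
Using $\|\cM\|\le1$ and summing \eqref{eq:diss} over time,
\[
\|w-\cM^*\cM w\|^2=\|w\|^2-2\|\nu\|^2+\|\cM^*\nu\|^2\le\|w\|^2-\|\nu\|^2=s_+^2\|v\|^2 .
\]

It remains to show that $P$ is singular if $s_+<s_0$.
Otherwise $d(v)\ge c_1|x(0)|^2$ for some $c_1>0$.
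The free response from $x(0)$ has energy at most $c_2|x(0)|^2$, and $\|\cN v\|\ge s_0\|v\|$.
So we also have $d(v)\ge(s_0^2-s_+^2)\|v\|^2-c_2|x(0)|^2$.
Together these give $(1+c_2/c_1)\,d(v)\ge(s_0^2-s_+^2)\|v\|^2$, which contradicts the definition of $s_+$ as an infimum.
\end{proof}

\begin{lemma}\label{lem:fake}
Let $s_\star<s_0$ and $\gamma>s_\star$.
There exist an unstabilizable system $\Sigma'$ and a rational filter $\cF$, bounded on $\ell_2(\mathbb{Z})$, such that all outputs of $\cF$ are trajectories of $\Sigma'$ and $\|(I-\cF)\cN\|\le\gamma$.
\end{lemma}

\begin{proof}
If $s_\star=s_+$, take $\cM$ from Lemma~\ref{lem:filters}.

If $s_\star=s_-$, we reverse time.
Complete $[F\ \,G]$ to an orthogonal matrix $O$, and define $\bar v\in\real^m$ by $(x^+,\bar v)=O(x,v)$.
Then $x=F^\top x^++\bar G\bar v$ with $F^\top F+\bar G\bar G^\top=I$, and $w$ is linear in $(x^+,\bar v)$.
Read backward, this is a controllable generator of the form \eqref{eq:gen} with Schur state matrix.
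Along any segment,
\[
|x(0)|^2+|v_{[0,j)}|^2=|x(j)|^2+|\bar v_{[0,j)}|^2,
\]
and $\|\bar v\|=\|v\|$ along $\ell_2$ trajectories.
So the reversed generator has the same $s_0$, and its $s_+$ is our $s_-$.
The proof of Lemma~\ref{lem:filters} uses only stability and controllability of the generator.
We apply it to the reversed one and reverse time again.

In both cases $\|(I-\cM^*\cM)\cN\|\le s_\star$, and $w'=\cM^*\nu$ is produced by a forward or backward recursion with Schur state matrix and fewer than $n$ states.
In the backward case, perturb the state matrix to be invertible and solve the recursion for the next state.
In either case the $\ell_2$ signals then satisfy equations
\begin{equation}\label{eq:fake}
\zeta^+=F'\zeta+G'\nu,\qquad w'=(y',u')=H'\zeta+J'\nu,\qquad\dim\zeta<n .
\end{equation}
Perturb $J'$ so that its lower $m\times m$ block is invertible, and let $\cF$ be the resulting perturbation of $\cM^*\cM$.
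The perturbations can be so small that $\|(I-\cF)\cN\|\le\gamma$.
Eliminating $\nu$ in favor of $u'$ brings \eqref{eq:fake} to the form \eqref{eq:sys}.
Complete it to $n$ states by decoupled states obeying $z^+=2z$.
The resulting $\Sigma'$ is unstabilizable and generates $w'$ with $z=0$.
\end{proof}

We can now solve Problem~\ref{pr:limit} for white experiments.

\begin{theorem}\label{thm:exact}
Consider a white experiment on a minimal plant.
\begin{enumerate}
\item[(a)] If $2\delta<s_\star$, there are $\eta>0$, $\ell$ and $L_0$ such that Assumption~\ref{ass:test} holds for all $L\ge L_0$, all $W$ satisfying \eqref{eq:acc} and all admissible $E$.
\item[(b)] If $2\delta>s_\star$ and $s_\star<s_0$, there is $\eta>0$ with the following property. For every $L$ and every $W$ with $WW^\top\preceq(1+\eta)\Gamma_L$, some admissible $E$ places an unstabilizable system in $\cC$.
\item[(c)] Let $\Wm(\Wm)^\top=\Gamma_L+\delta_0^2I$ with $0\le\delta_0\le\delta$. If $s_\star^2+\delta_0^2>\delta^2$, Assumption~\ref{ass:test} holds for some $\ell$ and all large $L$. If $s_\star^2+\delta_0^2<\delta^2$ and $s_\star<s_0$, then $\cC$ contains an unstabilizable system for every $L$.
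\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\gamma<s_\star$ and $\eta\in(0,1)$ with $\sqrt{1-\eta}\,\gamma>2\delta$.
By Lemma~\ref{lem:limit}, there is $\ell$ with $\sigma_{r_j}(N_j)>\gamma$ for all $j\ge\ell$.
Since $\Gamma_j$ is a leading block of $\Gamma_L$, \eqref{eq:acc} and Weyl's inequality give
\[
s-\delta>\sqrt{1-\eta}\,\gamma-2\delta>0,\qquad \|\Wm\|\le\sqrt{1+\eta}\,\|\cN\|+\delta .
\]
Neither bound depends on $L$, so Assumption~\ref{ass:test} holds for large $L$.

(b) Choose $\gamma>s_\star$ and $\eta>0$ with $\sqrt{1+\eta}\,\gamma<2\delta$, and take $\Sigma'$ and $\cF$ from Lemma~\ref{lem:fake}.
By Fact~\ref{fact:douglas}, $W=N_L\Upsilon$ with $\|\Upsilon\|\le\sqrt{1+\eta}$.
Extend the columns of $\Upsilon$ as in \eqref{eq:ext}, apply $\cF\cN$, and restrict to $[0,L)$.
This yields a matrix $W'$ with columns in $\cB_L(\Sigma')$ and $\|W'-W\|<2\delta$.
For $E:=(W'-W)/2$ we have $\Wm=W+E=W'-E$.
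Both $E$ and $-E$ are admissible, so $\Sigma'\in\cC$.

(c) Here $\sigma_{r_j}(\Wm_j)^2=\sigma_{r_j}(N_j)^2+\delta_0^2$ for $j\ge n$, and $\|\Wm\|$ is bounded in $L$.
The first claim follows from Lemma~\ref{lem:limit}.
For the second, apply Lemma~\ref{lem:fake} with $\gamma^2=\delta^2-\delta_0^2$.
By \eqref{eq:ext}, $\|\Pi^\perp_{\cB_L(\Sigma')}N_L\|\le\gamma$, and so $\|\Pi^\perp_{\cB_L(\Sigma')}\Wm\|^2\le\gamma^2+\delta_0^2=\delta^2$.
\end{proof}

Suppose $2\delta<s_0$, which holds for a unit white input on a stable plant whenever $\delta<1/2$.
Then the second hypothesis of (b) follows from the first.
So (a) and (b) cover every such $\delta$ except $s_\star/2$, and no method tolerates more noise than the test.
Part (c) concerns the long-run Gram matrix for white errors uncorrelated with the dither.
It shows that the test is also exact for these particular data.

\begin{remark}
The set $\cC$ ignores the overlap between windows of one run, as does \cite[Remark~1]{source}.
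This does not cause the obstruction in (b).
For the stationary trajectory $w$ driven by i.i.d.\ dither, the signal $e:=(\cF w-w)/2$ is ergodic with spectral density at most $\gamma^2I/4\prec\delta^2I$.
Its scaled Hankel matrix is almost surely admissible for large $T$, and $w+e=\cF w-e$ at every sample.

Nor does it help an LTI design to know that the plant is minimal.
The bound on $\|W'-W\|$ is strict, so $\cC$ contains a neighborhood of $\Sigma'$.
For any LTI controller, this neighborhood contains minimal systems with a closed-loop eigenvalue near $2$.
\end{remark}

\begin{remark}\label{rem:state}
If the designer also knows that $y=x$, as in \cite{source}, then $\cC$ shrinks and all our sufficient conditions remain valid.
For $m=1$, the hypotheses of (b) still rule out every LTI controller.
To see this, pad \eqref{eq:fake} to $n-1$ states and perturb it so that $\chi:=(\zeta,\nu)\mapsto y'$ is invertible.
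Write $u'=f^\top\chi$ and replace it by $f^\top\chi+\epsilon\nu^+$.
This gives an input-state system whose last equation, in the coordinates $\chi$, is $\nu^+=(u'-f^\top\chi)/\epsilon$.
It is consistent with the data of (b) for all small $\epsilon\ne0$ and all nearby $f$.
For a fixed LTI controller, the trace of the closed-loop matrix is unbounded over this family, so some member is not stabilized.
For $m>1$ we claim no converse under this additional prior.
\end{remark}

We next optimize the experiment.
Let $x^\top Xx$ be the infimum of the energy of $w$ over segments of the plant leading from $x$ to rest.
Let $x^\top Zx$ be the infimum over segments leading from rest to $x$.
Both forms are positive definite by minimality.
The matrices $X$ and $Z^{-1}$ are the stabilizing solutions of the Riccati equation for the cost $\sum|w|^2$ and of its dual.
The square roots $\mu_1\ge\dots\ge\mu_n>0$ of the eigenvalues of $Z^{-1}X$ are the LQG characteristic values \cite{jonckheere}.
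Put
\[
\mathrm{snr}^\star:=4\max\{1+\mu_1^2,\ 1+\mu_n^{-2}\}.
\]

\begin{theorem}\label{thm:best}
Let the plant be minimal.
If $\delta^{-2}>\mathrm{snr}^\star$, some white experiment in which $w$ has spectral density at most $I$ satisfies the hypothesis of Theorem~\ref{thm:exact}(a).
If $\delta^{-2}<\mathrm{snr}^\star$, there is $\eta>0$ such that the conclusion of Theorem~\ref{thm:exact}(b) holds with $\Gamma_L$ replaced by the window covariance of any stationary trajectory with spectral density at most $I$.
\end{theorem}

\begin{proof}
Let $K_0$ be the optimal gain for the cost $\sum|w|^2$, and let $R:=(I+D^{\star\top}D^\star+B^{\star\top}XB^\star)^{-1/2}$.
Completion of squares gives
\[
|w|^2+(x^+)^\top Xx^+=x^\top Xx+|v|^2 .
\]
Hence $\cN^*\cN=I$ and $s_0=1$.

A segment from rest to $x$ has $|g|^2=|N_jg|^2+x^\top Xx$.
Taking infima gives $X+Z=I$ in our coordinates.
A segment from $x$ to rest therefore has $|g|^2=|N_jg|^2+x^\top Zx$.
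It follows that
\[
s_+^2=\min_{x\neq0}\frac{x^\top Zx}{x^\top(X+Z)x}=\frac1{1+\mu_1^2},\qquad
s_-^2=\min_{x\neq0}\frac{x^\top Xx}{x^\top(X+Z)x}=\frac1{1+\mu_n^{-2}} .
\]
Thus $s_\star<s_0$ and $\mathrm{snr}^\star=4/s_\star^2$.
The spectral density is $\cN\cN^*\preceq I$, which proves the first claim.

Any stationary trajectory satisfies $w=\cN v$ with $v:=R^{-1}(u-K_0x)$, and then $v=\cN^*w$.
If the spectral density of $w$ is at most $I$, so is that of $v$.
The window covariance of $w$ is then at most $\Gamma_L$, and Theorem~\ref{thm:exact}(b) applies.
\end{proof}

The optimal experiment depends on the plant, as in \cite{peregudin}, but the test and the controller use only the data.
Note that $\mathrm{snr}^\star\ge8$ for every plant, with equality exactly when all $\mu_i=1$.

\section{Time-invariant design up to the noise limit}

We now show that switching is not needed to reach these limits.
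We use the following canonical factorization theorem \cite{clancey}.

\begin{fact}\label{fact:J}
Let $\Psi$ be a matrix Laurent polynomial with real coefficients that is Hermitian on the unit circle, with $m$ positive and $p$ negative eigenvalues.
If its Toeplitz operator on signals supported on $k\ge0$ is invertible, then $\Psi=\Xi^*\diag(I_m,-I_p)\,\Xi$ with $\Xi$ and $\Xi^{-1}$ stable.
\end{fact}

Let $\Lambda(z)$ stack $z^{1-L}I_q,\dots,z^{-1}I_q,I_q$, so that $\Lambda(z)a$ is a window of an exponential signal.
With $\delta_L:=(1+1/L)\delta$, define from the data
\[
M:=\Wm(\Wm)^\top-\delta_L^2I,\qquad \Psi(z):=\Lambda(z)^*M^{-1}\Lambda(z)\quad\text{for }|z|=1 .
\]
Given a factor $\Xi$ as in Fact~\ref{fact:J}, let $\Xi_1$ be its first $m$ rows.
We may multiply $\Xi$ by a constant matrix preserving $\diag(I_m,-I_p)$, which moves $\ker\Xi_1(\infty)$ through an open set of subspaces.
We can therefore assume that the $u$-block of $\Xi_1(\infty)$ is invertible.
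The equation $\Xi_1w=0$, with $\Xi_1$ realized by a Schur state matrix and solved for $u$, is then a proper LTI controller.

\begin{theorem}\label{thm:lti}
Consider a white experiment on a minimal plant with $2\delta<s_\star$.
There are $\eta>0$ and $L_1$ such that, for all $L\ge L_1$, all $W$ satisfying \eqref{eq:acc} and all admissible $E$, the factor $\Xi$ exists and the controller $\Xi_1w=0$ internally stabilizes every $\Sigma\in\cC$.
\end{theorem}

\begin{proof}
Take $\gamma<s_\star$ and $\eta$ as in the proof of Theorem~\ref{thm:exact}(a).
For large $L$ we have $\delta+\delta_L\le\sqrt{1-\eta}\,\gamma$ and $\sigma_{r_L}(N_L)>\gamma$, hence $\sigma_{r_L}(\Wm)>\delta_L$.
By Proposition~\ref{prop:dual}, $M$ is invertible with $r_L$ positive eigenvalues, every $\Sigma\in\cC$ is observable, and $M^{-1}$ is positive definite on $\cB_L(\Sigma)$.

\emph{Step 1.} Let $\cK$ be as in Lemma~\ref{lem:filters}.
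We claim that, for large $L$,
\begin{equation}\label{eq:neg}
(\Lambda(\lambda)a)^*M^{-1}\Lambda(\lambda)a<0\qquad\text{if }1\le|\lambda|\le\infty\text{ and }0\ne a\in\ker\cK(\lambda).
\end{equation}
Suppose $\omega:=\Lambda(\lambda)a$ violates \eqref{eq:neg}.
Write $M=\Omega\diag(I_{r_L},-I)\Omega^\top$ and $\omega=\Omega(\omega_1,\omega_2)$, so that $|\omega_2|\le|\omega_1|$.
Let $\cV$ be the image under $\Omega$ of the graph of the contraction $\omega_2\omega_1^*/|\omega_1|^2$.
This complex subspace contains $\omega$ and has dimension $r_L$, and $M$ is negative semidefinite on $\cV^\perp$.
So $\|\Pi_\cV^\perp\Wm\|\le\delta_L$, and \eqref{eq:acc} gives $\|\Pi_\cV^\perp N_L\|\le\gamma$.

It follows that $\Pi_\cV N_L$ is injective, hence onto $\cV$.
After scaling, $\omega=\Pi_\cV N_Lg$ with $g=(x(0),v_{[0,L)})$ and $|g|=1$.
Then $|\omega|\le\|\cN\|$, and $e:=N_Lg-\omega$ satisfies $|e|\le\gamma$.

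In what follows, $o(1)$ refers to $L\to\infty$ and is uniform in $\lambda$, $a$ and the data.
As in Lemma~\ref{lem:limit}, there is $k\in[\sqrt L,2\sqrt L]$ at which the state of \eqref{eq:gen} satisfies $|x(k)|=o(1)$.
The samples of $\omega$ have nondecreasing norm, so $|\omega_{[0,k+1)}|=o(1)$.
Lemma~\ref{lem:limit} then gives
\begin{equation}\label{eq:first}
|e_{[0,k)}|\ge s_\star\,|(x(0),v_{[0,k)})|-o(1).
\end{equation}
On $[k,L)$, the signal $e$ is the forced response to $v_{[k,L)}$, plus the free response from $x(k)$, minus $\omega$.
Feed it to $\cK$, started from rest at time $k$.
The first term produces $s_+v_{[k,L)}$ and the second produces $o(1)$.
Since $\cK(\lambda)a=0$, the input $\omega$ would produce zero from the initial state $(\lambda I-U_{11})^{-1}U_{12}\omega(k)$, read as $0$ for $\lambda=\infty$.
This state is $o(1)$, so from rest $\omega$ produces $o(1)$.
As $\|\cK\|\le1$,
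\begin{equation}\label{eq:second}
|e_{[k,L)}|\ge s_+|v_{[k,L)}|-o(1).
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $\gamma\ge|e|\ge s_\star-o(1)$, which is false for large $L$.
This proves \eqref{eq:neg}.

\emph{Step 2.} We show that $\Xi$ exists.
Since $\cK\cN=s_+I$ with $s_+>0$, there is a stable $q\times p$ matrix $\cR$ with $\cK\cR=0$ such that $[\cN\ \,\cR]$ has a stable inverse \cite{vidyasagar}.
The range of $\cR(\lambda)$ is $\ker\cK(\lambda)$ for $1\le|\lambda|\le\infty$.
On the unit circle, $\cN^*\Psi\cN\succ0$ because $\Sigma^\star\in\cC$, and $\cR^*\Psi\cR\prec0$ by \eqref{eq:neg}.

Every $\ell_2$ signal supported on $k\ge0$ equals $\cN v_1+\cR v_2$ with $v_1,v_2$ supported there.
For some $c>0$,
\[
\operatorname{Re}\langle\Psi(\cN v_1+\cR v_2),\cN v_1-\cR v_2\rangle\ge c\,(\|v_1\|^2+\|v_2\|^2).
\]
The self-adjoint Toeplitz operator of $\Psi$ is thus bounded below, hence invertible, and Fact~\ref{fact:J} applies.

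\emph{Step 3.} Let $\Sigma\in\cC$ and $1\le|\lambda|<\infty$.
By observability, the map $(x,u)\mapsto a=(Cx+Du,u)$ is injective on $\ker[\lambda I-A\ \ {-B}]$.
Its values satisfy $\Lambda(\lambda)a\in\cB_L(\Sigma)$, after complexification.
By \eqref{eq:neg}, its range meets the $p$-dimensional space $\ker\cK(\lambda)$ only in zero.
So $\ker[\lambda I-A\ \ {-B}]$ has dimension $m$, and $\Sigma$ is stabilizable.

Form $\cN_\Sigma$ from a stabilizing gain as in \eqref{eq:gen}.
The same sign argument shows that $[\cN_\Sigma\ \,\cR]$ is invertible for $1\le|\lambda|\le\infty$.
Write
\[
\Xi\,[\cN_\Sigma\ \,\cR]=\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix},\qquad Q_{11}=\Xi_1\cN_\Sigma .
\]
On the unit circle, $Q_{11}^*Q_{11}\succ Q_{21}^*Q_{21}$ and $Q_{22}^*Q_{22}\succ Q_{12}^*Q_{12}$.
The matrix therefore stays invertible there when its off-diagonal blocks are multiplied by $t\in[0,1]$.
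By the argument principle, the number of zeros of its determinant in $1<|\lambda|\le\infty$ does not depend on $t$.
This number is zero for $t=1$, so $\Xi_1\cN_\Sigma$ is invertible for $1\le|\lambda|\le\infty$.

Invertibility at $\infty$ is well-posedness of the loop.
A closed-loop mode with $|\lambda|\ge1$ would give a nonzero vector in $\ker\Xi_1(\lambda)\cN_\Sigma(\lambda)$, so there is none.
\end{proof}

\section{Examples}

Consider first $x^+=ax+\sqrt{1-a^2}\,u$, $y=cx$, with $|a|<1$, $0<c<1$ and a unit white input.
Here $s_+=1<s_0$.
For $\gamma<1$, we have $\gamma\le s_-$ exactly when the optimal value of $\sum(c^2x^2+(1-\gamma^2)u^2)$ from $x(0)=1$ is at least $\gamma^2$.
The scalar Riccati equation then gives
\[
s_\star=s_-=\frac{c}{\sqrt{1-a^2+a^2c^2}},
\]
and the noise limit is half of this number.
The competing plant is the static gain $ac/\sqrt{1-a^2}$ together with a hidden unstable mode.

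Consider next the sampled integrator $x^+=x+\tau u$, $y=x$, with $\tau>0$.
Its characteristic value is $\mu=(\tau+\sqrt{\tau^2+4})/2$.
So $\mathrm{snr}^\star=4(1+\mu^2)$, which tends to $8$ as $\tau\to0$.
Now keep only the consequence $\Theta=\delta^2I$ of \eqref{eq:data} for one-step transitions.
For any stationary experiment with spectral density at most $I$, the error-free residual $x^+-x$ has power at most $\tau^2$.
In the long-run limit, the unstabilizable pair $(A,B)=(1,0)$ thus belongs to the consistent set of \cite{source} once $2\delta^2\ge\tau^2$.
For $\tau=0.01$, a one-step design needs $\delta^{-2}>2\cdot10^4$, whereas $\mathrm{snr}^\star\approx8.04$.
The difference is the information that the error bound carries on long windows.

\section{Conclusions}

For a plant of known order, a singular value test on data with measurement errors yields a stabilizing controller for all consistent systems.
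For white experiments on minimal plants, with signal amplitude above twice the error level at all frequencies, the test reaches the exact worst-case noise limit on long windows.
An LTI controller computed from the data reaches it too.
Over all stationary experiments, the limit depends only on the extreme LQG characteristic values.
We have not determined the limit of a given colored experiment, the converse for several inputs when the state is known to be measured, or the corresponding limit for instantaneous error bounds.

\end{document}
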